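# Risk-Aware Imitation with Unknown Cumulative Rulebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control under a risk-aware rulebook that is known only through expert demonstrations. The system is a finite Markov decision process with horizon $H$ and unknown transitions, the expert may depend arbitrarily on the history, and each rule is a sum of stage violations in $[0,1]$. We give a randomized algorithm that uses polynomial time and polynomially many demonstrations and returns a policy with $O(\log H)$ bits of memory. With high probability, simultaneously for every such rule and every tail probability $\beta$, the CVaR of this policy is at most a polylogarithmic factor times that of the expert, plus $\varepsilon/\beta$, where $\varepsilon$ is the chosen accuracy. The policy therefore satisfies a correspondingly relaxed version of every such requirement that the expert satisfies, although no rule, threshold, or priority is ever identified. Markov behavior cloning can lose a factor of order $\sqrt H$. If subexponentially secure signatures exist, every polynomial-time learner loses a nearly log-squared factor.

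## I. Introduction

An autonomous system has to respect many requirements of unequal importance. A merging vehicle, for instance, should limit its exposure to collision, the braking it forces on others, and the time it spends too close to them. A rulebook [2] lists such requirements together with their priorities. A risk-aware rulebook [3] adds a threshold and a risk measure, such as Conditional Value at Risk (CVaR), to each of them. Wongpiromsarn [1] showed how to search for a policy once these elements are given, and named learning them from demonstrations as an open direction.

The usual purpose of learning a rulebook is to obtain a policy that complies with it, so we ask for that policy directly. Can one efficiently learn a single policy that is nearly as safe as the expert, whichever rulebook the expert follows? For expectations of cumulative violations, the answer is classical. It suffices to match the state-action frequencies of the expert [4], [5], and a Markov policy can do so [6]. For tail risk this argument fails, because a policy with the right frequencies may concentrate its violations on a few runs.

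Risk-sensitive imitation has been approached by inferring the risk measure [7] and by adversarial training [8]. Behavior cloning reproduces the whole trajectory distribution if the expert belongs to a known class of small complexity [9]. The closest work is that of Lazzati and Metelli [10], who match the return distribution of an arbitrary history-dependent expert. Their algorithms are efficient when the reward is known. For an unknown reward and known transitions, they show that polynomially many demonstrations suffice, using an optimization oracle. Quasi-polynomial algorithms with polylogarithmic guarantees are known for shortest paths with many costs [11], [12], where the costs are given and the dynamics are deterministic. To our knowledge, no earlier polynomial-time learner controls the tail risk of all cumulative rules within a polylogarithmic factor.

Our policy stores one three-valued tag per time scale and copies the expert's action frequencies given the tags and the current state. The tags prevent the learned process from mixing much more slowly than the demonstrations. The use of memory to accelerate mixing comes from lifted Markov chains [13]. Our choice of tags adapts the random projections of the cut-matching game [14] and the matrix multiplicative weights method [15]. The analysis also uses Rademacher–Menshov chaining and Kac's moment formula.

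This paper makes three contributions, all for finite Markov decision processes (MDPs) and cumulative rules with stage violations in $[0,1]$. First, we reduce imitation under an unknown rulebook to one inequality, which covers expectation, CVaR, and suprema of mixtures of CVaRs with bounded tail weight. Second, we give a polynomial-time learner that achieves this inequality with a factor $O(\log^8 n)$ and an additive error $\varepsilon$, where $n$ combines the problem size, accuracy, and confidence (Theorem 2). Third, we show that Markov cloning can lose $\Omega(\sqrt H)$ and that, under a cryptographic assumption, every polynomial-time learner loses $\Omega((\log n/\log\log n)^2)$ (Theorem 3).

## II. Preliminaries

Write $[x]_+=\max\{x,0\}$. An MDP has a horizon $H\ge2$, a set $\mathcal S$ of $S$ states, a set of $A$ actions, an initial distribution, and transition kernels $P_t(\cdot\mid s,a)$. A trajectory is a sequence $(s_0,a_0,\dots,s_H)$. A policy $\pi$ may randomize and may depend on the entire history. Expectation under $\pi$ is denoted by $\mathbb E^\pi$.

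**Definition 1.** A *cumulative rule* is a function $r=\sum_{t=1}^H c_t(s_t)$ with $c_t:\mathcal S\to[0,1]$.

Examples are the time spent outside a lane, an integrated headway deficit, and the severity of a terminal collision. Dependence on the previous state and action is covered by recording them in the state.

For a bounded random variable $X\ge0$ and $\beta\in(0,1]$, we use the representation [16]
$$\mathrm{CVaR}_\beta(X)=\min_{\eta\ge0}\big\{\eta+\beta^{-1}\mathbb E[X-\eta]_+\big\}.\tag{1}$$

**Definition 2.** A risk measure $\rho$ has *tail weight at most $\Lambda$* if
$$\rho(X)=\sup_{\mu\in\mathcal M}\int\mathrm{CVaR}_\beta(X)\,\mu(d\beta)$$
for a set $\mathcal M$ of probability measures on $(0,1]$, each satisfying $\int\beta^{-1}\mu(d\beta)\le\Lambda$.

Without the last condition, this is Kusuoka's representation of law-invariant coherent risk measures [17]. One can take $\Lambda=1$ for expectation and $\Lambda=1/\beta$ for $\mathrm{CVaR}_\beta$.

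**Definition 3** ([1], [3]). A *risk-aware rulebook* consists of rules $r_i$, risk measures $\rho_i$, thresholds $\gamma_i$, and a priority preorder on the rules. The risk $q_i(\pi)$ is the value of $\rho_i(r_i)$ under $\pi$, and the excess risk is $e_i(\pi)=[q_i(\pi)-\gamma_i]_+$.

One excess-risk vector is at least as good as another if each rule on which it is larger is outranked by a rule on which it is smaller. This relation is a preorder [2]. A policy is optimal if no policy has a strictly better vector.

## III. Problem Formulation

The learner receives independent trajectories of an expert policy $\pi^{\rm E}$. It knows neither the transition kernels nor the rulebook, and it cannot interact with the system. We restrict the unknown rulebook as follows.

**Assumption 1.** Every rule $r_i$ is cumulative, and $\rho_i$ has tail weight at most $\Lambda_i<\infty$.

This excludes Value at Risk and worst-case risk. The number of rules, their thresholds, and their priorities are unrestricted. Fix $\varepsilon,\delta\in(0,1/2]$ and put $n=SAH/(\varepsilon\delta)$.

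**Problem 1** (Risk-aware imitation with factor $\kappa\ge1$). Compute a policy $\hat\pi$ such that, with probability at least $1-\delta$,
$$\mathbb E^{\hat\pi}[r-\kappa\eta]_+\le\mathbb E^{\pi^{\rm E}}[r-\eta]_++\varepsilon\tag{2}$$
holds simultaneously for all cumulative rules $r$ and all $\eta\ge0$.

Taking $\eta=0$ shows that expected violations increase by at most $\varepsilon$, with no multiplicative loss. The other values of $\eta$ control the tails.

**Proposition 1.** If (2) holds, then for every rulebook satisfying Assumption 1 and every rule in it,
$$q_i(\hat\pi)\le\kappa\,q_i(\pi^{\rm E})+\Lambda_i\varepsilon.\tag{3}$$
If, in addition, $\pi^{\rm E}$ is optimal, then no policy has an excess-risk vector strictly better than the vector $\tilde e$ given by $\tilde e_i=\kappa^{-1}[q_i(\hat\pi)-\kappa\gamma_i-\Lambda_i\varepsilon]_+$.

*Proof.* Let $\eta$ attain the minimum in (1) for the expert, and use $\kappa\eta$ in (1) for $\hat\pi$. By (2), the $\mathrm{CVaR}_\beta$ of $\hat\pi$ is at most $\kappa$ times that of the expert, plus $\varepsilon/\beta$. Integrating over $\beta$ and taking the supremum gives (3). Hence $\tilde e_i\le e_i(\pi^{\rm E})$ for all $i$. By transitivity, a vector strictly better than $\tilde e$ is strictly better than $e(\pi^{\rm E})$. ∎

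**Remark 1.** The highway rules in [1] are built from maxima over time, for which (2) gives a more limited guarantee. Suppose the state records its predecessor, and put $g_t=[c_t(s_t)-\eta]_+$ and $g_0=0$. The cumulative rule $\sum_t[g_t-g_{t-1}]_+$ is at least $\max_tg_t$. It is at most $k\max_tg_t$ if the sequence $c_t(s_t)$ has at most $k$ local maxima. If this holds on all expert trajectories, then the $\mathrm{CVaR}_\beta$ of $\max_tc_t(s_t)$ under $\hat\pi$ is at most its $\mathrm{CVaR}_{\beta/k}$ under the expert, plus $\varepsilon/\beta$.

## IV. Risk-Aware Imitation via Multiscale Tagging

After appending idle steps with zero violation, we may assume that $H=2^h$. Fix $N$ demonstrations. Until Section IV-D, they may be arbitrary trajectories.

### A. Tags, Clones and Mixing Matrices

A *dyadic interval of level $j$* is an interval $[k2^j,(k+1)2^j]\subseteq[0,H]$ with integer $k$. Each dyadic interval $I$ of positive level receives a *tag* $\tau_I\in\{0,1,2\}$. The *context* $\sigma_I$ lists the tags of the dyadic intervals that strictly contain $I$, from largest to smallest. A *node* is a pair $\nu=(I,\sigma)$, where $I$ has positive level and $\sigma$ is a possible context. There are at most $6^h\le H^3$ nodes.

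**Definition 4.** A *tagging* assigns a set $U_\nu\subseteq\mathcal S$ to every node. At time $u$, the intervals that start at $u$ are tagged from largest to smallest, each using a fresh fair coin. On heads, $\tau_I=0$. On tails, $\tau_I=1$ if $s_u\in U_{(I,\sigma_I)}$, and $\tau_I=2$ otherwise.

Write $\sigma_t=\sigma_{[t,t+1]}$. Let $\mathbb P$ be the law of a uniformly chosen demonstration together with its tags.

**Definition 5.** The *clone* is the process that draws $s_0$ as under $\mathbb P$, draws tags by Definition 4, and draws $(a_t,s_{t+1})$ from $\mathbb P(\cdot\mid\sigma_t,s_t)$. Its law is $\hat{\mathbb P}$. The *tagged policy* $\hat\pi$ draws tags in the same way and draws $a_t$ from $\mathbb P(\cdot\mid\sigma_t,s_t)$. It acts arbitrarily where this distribution is undefined.

Besides the time and the current state, $\hat\pi$ stores only $h$ tags. Let $\mathbb E$ and $\hat{\mathbb E}$ denote expectation under $\mathbb P$ and $\hat{\mathbb P}$. Let $Z_t$ consist of $s_t$ and the tags of the intervals that contain $t$ in their interior. For a dyadic interval $I=[u,t]$, the variable $Z_u$ is a function of $(\sigma_I,s_u)$, and $Z_t$ is a function of $(\sigma_I,s_t)$.

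**Lemma 1.** Under $\hat{\mathbb P}$, the sequence $(Z_t)$ is a Markov chain. For each $t$, the tuple $\xi_t=(\sigma_t,s_t,a_t,s_{t+1})$ has the same law under $\mathbb P$ and $\hat{\mathbb P}$. The same is true of $(Z_t,Z_{t+1})$ and, for $I=[u,t]$ of positive level, of each of $(\sigma_I,\tau_I,s_u)$ and $(\sigma_I,\tau_I,s_t)$.

*Proof.* Under both laws, $\sigma_t$ is obtained from $Z_t$ and fresh coins, and $Z_{t+1}$ is a function of $(\sigma_t,s_{t+1})$. This gives the Markov property of the clone. If the laws of $Z_t$ agree, then so do those of $(\sigma_t,s_t)$, of $\xi_t$, and of $Z_{t+1}$, so induction applies. Each remaining tuple is a function of a single $\xi_k$. ∎

The joint law of two distant states is not preserved. We now introduce matrices that measure this discrepancy. Throughout, a conditional expectation under $\hat{\mathbb P}$ is regarded as a fixed function of the conditioning variables, so that it can also be evaluated on a tagged demonstration.

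Let $\mathcal Z$ be the set of pairs $(b,z)$, where $0\le b\le H$ and $z$ ranges over all combinations of a state and the tags appearing in $Z_b$. This set does not depend on the tagging, and $|\mathcal Z|\le2SH^3$. The coordinates with the same $b$ form a *block* of $\mathbb R^{\mathcal Z}$. Define the random vector $x_u\in\mathbb R^{\mathcal Z}$ by
$$x_u(b,z)=\frac{\hat{\mathbb P}(Z_b=z\mid Z_u)}{\sqrt{\mathbb P(Z_b=z)}},$$
with value zero if $b>u$ or the denominator vanishes. It describes what the clone can infer at time $u$ about its past. For $I=[u,t]$ of positive level, define two functions of $(\sigma_I,s_t)$:
$$y_I=\hat{\mathbb E}[x_u\mid\sigma_I,s_t],\qquad y_I^0=\hat{\mathbb E}[x_u\mid\sigma_I,s_t,\tau_I=0].$$
For $\nu=(I,\sigma)$, let $\mathbf 1_\nu$ indicate the event $\sigma_I=\sigma$, and put
$$M_\nu=\operatorname{bd}\mathbb E\big[\mathbf 1_\nu(x_u-y_I)(x_u-y_I)^\top\big],\qquad
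\hat M_\nu=\operatorname{bd}\hat{\mathbb E}\big[\mathbf 1_\nu(x_u-y_I)(x_u-y_I)^\top\big],$$
where $\operatorname{bd}$ keeps only the diagonal blocks. Both matrices are positive semidefinite.

For a function $f$ of $Z_b$ and $t\ge b$, write $f_t=\hat{\mathbb E}[f(Z_b)\mid Z_t]$ and $\|f_t\|^2=\mathbb Ef_t^2=\hat{\mathbb E}f_t^2$. Let $\vec f$ have coordinates $f(z)\sqrt{\mathbb P(Z_b=z)}$ in block $b$ and zero elsewhere. Then $|\vec f|=\|f\|$, and $\vec f^{\,\top}x_u=f_u$ for $u\ge b$.

**Lemma 2.** Let $I=[u,t]$ be dyadic with $u\ge b$. Then
$$\mathbb E(f_u-f_t)^2\le2\big(\|f_u\|^2-\|f_t\|^2\big)+2\sum_\sigma\vec f^{\,\top}M_{(I,\sigma)}\vec f,\tag{4}$$
where the sum is empty at level $0$. Moreover, $M_\nu\preceq4\,\mathrm{Id}$ for every node, and the sum of $\hat M_\nu$ over the nodes of any one level is at most $\mathrm{Id}$.

*Proof.* The Markov property gives $f_t=\hat{\mathbb E}[f_u\mid Z_t]$. At level $0$, Lemma 1 therefore gives $\mathbb E(f_u-f_t)^2=\|f_u\|^2-\|f_t\|^2$.

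At a positive level, put $g=\vec f^{\,\top}y_I=\hat{\mathbb E}[f_u\mid\sigma_I,s_t]$. Then $f_t=\hat{\mathbb E}[g\mid Z_t]$, so orthogonality gives
$$\|f_u\|^2-\|f_t\|^2=\hat{\mathbb E}(f_u-g)^2+\hat{\mathbb E}(g-f_t)^2.\tag{5}$$
The last term equals $\mathbb E(g-f_t)^2$ by Lemma 1, and the sum in (4) equals $\mathbb E(f_u-g)^2$. This proves (4). Also, $\mathbb E(f_u-g)^2\le2\|f_u\|^2+2\hat{\mathbb E}g^2\le4\|f\|^2$.

Finally, the first term on the right of (5) is $\sum_\sigma\vec f^{\,\top}\hat M_{(I,\sigma)}\vec f$. The left side of (5) telescopes to at most $\|f\|^2$ over the intervals of one level with $u\ge b$. The matrices vanish on block $b$ when $u<b$, and on all coordinates of probability zero. Since they are block diagonal, both matrix bounds follow. ∎

Our aim is to bound the sum of $M_\nu$ over a level as well. The next lemma shows that one bit about the first point of a pair can witness a substantial part of the total squared distance.

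**Lemma 3.** There is $K=O(\ln^2(2N))$ with $K\ge1$ and the following property. For any list of at most $N$ pairs $(p_k,p'_k)$ in Euclidean space, there is a set $V$ of points $p_k$ such that
$$\sum_{k:\,p_k\in V}\operatorname{dist}(p'_k,V)^2\ge\frac1K\sum_k|p_k-p'_k|^2.\tag{6}$$
A polynomial-time random trial produces such a set with probability at least $1/K$.

*Proof.* Let $\Sigma=\sum_k|p_k-p_k'|^2$, which we may assume is positive. Pairs with squared distance below $\Sigma/(2N)$ contribute at most $\Sigma/2$. The other distances lie in $O(\ln(2N))$ ranges of the form $[\ell,2\ell)$. Choose a range whose pairs contribute $\Omega(\Sigma/\ln(2N))$.

Draw a standard Gaussian vector $g$ and an independent uniform $\theta\in[0,1)$. Put
$$\varphi(p)=(\theta+g^\top p/\ell)\bmod1,\qquad V=\{p_k:\varphi(p_k)\le1/4\}.$$
Fix a pair in the chosen range. The variable $\varphi(p_k)$ is uniform and independent of $g$. The variable $g^\top(p'_k-p_k)/\ell$ is a centered Gaussian with standard deviation in $[1,2]$, so its density is at least $1/6$ on $[0,1]$. Hence, with probability at least $1/96$, both $p_k\in V$ and $\varphi(p'_k)\in[1/2,3/4]$.

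Let $R^2=2\ln(384N)$. Except with probability $1/192$, we have $|g^\top(p'_k-p_l)|\le R|p'_k-p_l|$ for every $l$. Thus, with probability at least $1/192$, we have $p_k\in V$ and $\operatorname{dist}(p'_k,V)\ge\ell/(4R)$.

The left side of (6) therefore has mean at least $2\Sigma/K$ for a suitable $K=O(\ln^2(2N))$. It never exceeds $\Sigma$, so it is at least $\Sigma/K$ with probability at least $1/K$. ∎

### B. Tag Selection Algorithm

Algorithm 1 chooses the sets $U_\nu$ in depth-first order. At each node, it first builds the branch with tag $0$, which stores no information about $s_u$. It then chooses the bit that exposes the errors of this branch. The errors are weighted by a matrix $W$ that emphasizes the directions in which $M_\nu$ has been large relative to $\hat M_\nu$ at earlier nodes of the same level.

A demonstration is *compatible* with $(I,\sigma)$ if it can produce $\sigma_I=\sigma$. Every compatible demonstration does so with probability $2^{-|\sigma|}$. Conditioning $\mathbb P$ on this event therefore gives the uniform distribution on the compatible demonstrations. The helper Separate repeats the trial of Lemma 3 until (6) holds.

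**Algorithm 1: Multiscale Tagging**

1. Set $U_\nu\gets\emptyset$ for all nodes, and $Y_j\gets0$ for $j=1,\dots,h$.
2. Call Build$([0,H],\text{empty context})$.
3. Return the tagged policy $\hat\pi$.

Procedure Build$(I,\sigma)$, with $I=[u,t]$ and $\nu=(I,\sigma)$:

4. If $I$ has level $0$ or $\mathbb P(\sigma_I=\sigma)=0$, return.
5. Let $j$ be the level of $I$, and let $I^-,I^+$ be its left and right halves.
6. Call Build$(I^-,\sigma0)$ and then Build$(I^+,\sigma0)$.
7. Set $W\gets\exp(Y_j)$.
8. Obtain $V$ by applying Separate to the pairs $(W^{1/2}x_u,W^{1/2}y_I^0)$ of the compatible demonstrations, evaluated in context $\sigma$.
9. Let $U_\nu$ be the set of states $s_u$ of those demonstrations with $W^{1/2}x_u\in V$.
10. For $\tau=1,2$, call Build$(I^-,\sigma\tau)$ and then Build$(I^+,\sigma\tau)$.
11. Set $Y_j\gets Y_j+M_\nu/(336K)-\hat M_\nu/4$.

The algorithm evaluates all quantities under its current tagging. The next lemma lets us analyze them under the final one.

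**Lemma 4.** The probability on line 4, the pairs on line 8, and the matrices on line 11 are unchanged by later choices of the sets.

*Proof.* Say that a tagged history *consults* a node if it draws a nonzero tag there. Its probability under $\mathbb P$ depends on the tagging only through the nodes it consults. The same holds for $\mathbb P(Z_b=z)$ and $\mathbb P(\cdot\mid\sigma_k,s_k)$ at the values occurring in the history. It therefore holds for the probability of the history under $\hat{\mathbb P}$.

The quantities on line 11 involve only histories that stop no later than the arrival at $s_t$ and that agree with $\sigma$ on the intervals strictly containing $I$. Such a history can consult three kinds of nodes:

- Nodes above $\nu$ in the recursion whose tag in $\sigma$ is nonzero. Their sets were chosen before the call to $\nu$.
- Nodes whose intervals end by time $u$. Their calls have returned, because in each context the left half is built before the right half.
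- The node $\nu$ and the nodes below it. Their sets are final at line 11.

Line 4 involves only the first kind. Line 8 involves only histories that have $\tau_I=0$ or stop before $\tau_I$ is drawn. These do not consult $\nu$, and the nodes below $\nu$ that they consult were built on line 6. ∎

### C. Correctness of Algorithm 1

We first compare the two matrices at a single node.

**Lemma 5.** At every node that reaches line 11, $\operatorname{tr}(WM_\nu)\le28K\operatorname{tr}(W\hat M_\nu)$.

*Proof.* In this proof, condition both laws on $\sigma_I=\sigma$, an event to which they give the same probability. Write $x,y,y^0$ for the images of $x_u,y_I,y_I^0$ under $W^{1/2}$, and put $D=\hat{\mathbb E}|x-y|^2$. Since $W$ is block diagonal, we must show that $\mathbb E|x-y|^2\le28KD$.

Under $\mathbb P$, the event $\tau_I=0$ has probability $1/2$ and is independent of $s_t$. By Lemma 1, the same holds under $\hat{\mathbb P}$. Both $y$ and $y^0$ are functions of $s_t$, so Jensen's inequality gives
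$$\mathbb E|y^0-y|^2=\hat{\mathbb E}|y^0-y|^2\le\hat{\mathbb E}\big[|x-y|^2\mid\tau_I=0\big]\le2D.\tag{7}$$
Next,
$$\begin{aligned}
K^{-1}\mathbb E|x-y^0|^2&\le\mathbb E\big[\mathbf 1\{x\in V\}\operatorname{dist}(y^0,V)^2\big]\\
&=2\,\mathbb E\big[\mathbf 1\{\tau_I=1\}\operatorname{dist}(y^0,V)^2\big]\\
&=2\,\hat{\mathbb E}\big[\mathbf 1\{\tau_I=1\}\operatorname{dist}(y^0,V)^2\big]\\
&\le2\,\hat{\mathbb E}|x-y^0|^2\le12D.
\end{aligned}$$
The first line is (6), and the second uses the fair coin. The third holds by Lemma 1, because the integrand depends only on $(\tau_I,s_t)$. The fourth uses (7) and the fact that $\tau_I=1$ implies $x\in V$.

Combining this with (7) gives $\mathbb E|x-y|^2\le24KD+4D\le28KD$. ∎

**Lemma 6.** For each level $j\ge1$,
$$\sum_{\nu\text{ of level }j}M_\nu\preceq336K\,(\ln|\mathcal Z|+1/4)\,\mathrm{Id}.$$

*Proof.* Calls of the same level are never nested, so $Y_j$ does not change between lines 7 and 11. Put $F=M_\nu/(336K)$ and $F'=\hat M_\nu/4$. By Lemma 2, both lie between $0$ and $\mathrm{Id}/4$. Therefore $(F-F')^2\preceq2F^2+2F'^2\preceq(F+F')/2$, and
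$$e^{F-F'}\preceq\mathrm{Id}+(F-F')+(F-F')^2\preceq\mathrm{Id}+\tfrac32F-\tfrac12F'.$$
The Golden–Thompson inequality states that $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ for symmetric $X,X'$. Together with Lemma 5, it gives
$$\operatorname{tr}e^{Y_j+F-F'}\le\operatorname{tr}W+\operatorname{tr}\big(W(\tfrac32F-\tfrac12F')\big)\le\operatorname{tr}e^{Y_j}.$$
Thus $\operatorname{tr}e^{Y_j}\le|\mathcal Z|$ throughout, and the final $Y_j$ is at most $(\ln|\mathcal Z|)\,\mathrm{Id}$. The bound on $\sum\hat M_\nu$ in Lemma 2 completes the proof. ∎

We next obtain a maximal inequality. It bounds conditional expectations of the clone when they are evaluated along the demonstrations.

**Lemma 7.** There is $\Gamma=O(h^4K\ln|\mathcal Z|)$ with $\Gamma\ge1$ and the following property. For any nonnegative functions $w_t=w_t(Z_t)$, the variables $T_t=\hat{\mathbb E}[\sum_{k=1}^tw_k\mid Z_t]$ satisfy
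$$\mathbb E\max_{1\le t\le H}T_t^2\le\Gamma\,\hat{\mathbb E}\Big(\sum_{t=1}^Hw_t\Big)^2.\tag{8}$$

*Proof.* First fix a function $f$ of $Z_b$. Let $\Delta_j^2$ be the sum of $(f_u-f_t)^2$ over the dyadic intervals $[u,t]$ of level $j$ with $u\ge b$. Summing (4) and applying Lemma 6 gives $\mathbb E\Delta_j^2=O(K\ln|\mathcal Z|)\|f\|^2$.

Every interval $[b,t]$ splits into dyadic intervals with at most two of each level. Hence $|f_t|\le|f_b|+2\sum_{j=0}^h\Delta_j$, and
$$\mathbb E\max_{t\ge b}f_t^2\le\Gamma_0\|f\|^2,\qquad\Gamma_0=O(h^2K\ln|\mathcal Z|).\tag{9}$$

For a dyadic interval $J=[u,b]$, put $w_J=\sum_{u<k\le b}w_k$ and $f^J=\hat{\mathbb E}[w_J\mid Z_b]$. By the Markov property, $\hat{\mathbb E}[w_J\mid Z_t]=f^J_t$ for $t\ge b$. The interval $[0,t]$ splits into dyadic intervals with at most one of each level, and $T_t$ is the sum of the corresponding $f_t^J$. The Cauchy–Schwarz inequality and (9) give
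$$\mathbb E\max_tT_t^2\le(h+1)\Gamma_0\sum_J\|f^J\|^2\le(h+1)\Gamma_0\sum_J\hat{\mathbb E}w_J^2.$$
Since the $w_t$ are nonnegative, the sum of $w_J^2$ over one level is at most $(\sum_tw_t)^2$. Thus (8) holds with $\Gamma=(h+1)^2\Gamma_0$. ∎

No rule has appeared in the construction or the analysis so far. The following conclusion therefore holds for all rules at once.

**Theorem 1.** For any $N$ demonstrations, the tagging computed by Algorithm 1 satisfies
$$\hat{\mathbb E}[r-4p\Gamma\eta]_+\le\mathbb E[r-\eta]_++2^{1-p}H\tag{10}$$
for every cumulative rule $r$, every $\eta\ge0$, and every integer $p\ge1$.

*Proof.* The case $\eta=0$ follows from Lemma 1, so let $\eta>0$. On a demonstration, let $v_t$ be the part of $c_t(s_t)$ incurred before the running total reaches $\eta$. Thus $0\le v_t\le c_t(s_t)$ and $\sum_tv_t=\min\{r,\eta\}$. Define a function of $Z_t$ by $\bar v_t=\mathbb E[v_t\mid Z_t]$, and put $X=\sum_t\bar v_t$. Under the clone, $0\le X\le r$, and Lemma 1 gives
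$$\hat{\mathbb E}(r-X)=\mathbb E[r-\eta]_+.\tag{11}$$

It remains to bound the tail of $X$. For families of functions $\phi=(\phi_t(Z_t))_{t=1}^H$, define
$$\langle\phi,\psi\rangle=\sum_t\hat{\mathbb E}[\bar v_t\phi_t\psi_t],\qquad(G\phi)_t=\hat{\mathbb E}\Big[\sum_{k\le t}\bar v_k\phi_k\;\Big|\;Z_t\Big].$$
Let $\phi\ge0$. Using Lemma 1, the definition of $\bar v_t$, and (8) with $w_t=\bar v_t\phi_t$, we obtain
$$\begin{aligned}
\langle G\phi,G\phi\rangle&=\mathbb E\sum_tv_t(G\phi)_t^2\le\eta\,\mathbb E\max_t(G\phi)_t^2\\
&\le\eta\Gamma\,\hat{\mathbb E}\Big(\sum_t\bar v_t\phi_t\Big)^2\le2\eta\Gamma\,\langle\phi,G\phi\rangle.
\end{aligned}$$
By the Cauchy–Schwarz inequality, $G$ multiplies the associated seminorm of a nonnegative $\phi$ by at most $2\eta\Gamma$. It also preserves nonnegativity. Expanding $X^p$ and applying the Markov property repeatedly gives
$$\hat{\mathbb E}X^p\le p!\sum_{t_1\le\dots\le t_p}\hat{\mathbb E}[\bar v_{t_1}\cdots\bar v_{t_p}]=p!\,\langle1,G^{p-1}1\rangle\le p!\,(2\eta\Gamma)^{p-1}H,$$
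since $\langle1,1\rangle=\hat{\mathbb E}X\le H$.

Put $a=4p\Gamma\eta$. The inequalities $[X-a]_+\le X^p/a^{p-1}$ and $p!\le p^{p-1}$ give $\hat{\mathbb E}[X-a]_+\le2^{1-p}H$. Since $[r-a]_+\le[X-a]_++(r-X)$, adding (11) proves (10). ∎

### D. Generalization

It remains to replace the demonstrations by the expert, and the clone by the policy $\hat\pi$ running in the true system.

**Theorem 2.** Consider any finite MDP and any expert policy. Given $N=\Theta(S^2AH^7\varepsilon^{-2}\ln n)$ independent demonstrations, with a sufficiently large absolute constant, Algorithm 1 solves Problem 1 with
$$\kappa=O(\ln^8n).$$
It runs in randomized time polynomial in $n$, and its policy stores $O(\log H)$ bits besides the time and the current state. In particular, with probability at least $1-\delta$, inequality (3) holds for all rulebooks satisfying Assumption 1.

*Proof.* Put $\zeta=1/\lceil10H^2/\varepsilon\rceil$. We use two uniform estimates, each of which holds with probability at least $1-\delta/3$.

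First, for every tagging and every $t$, the empirical and expert laws of $\xi_t$ are within total variation distance $\zeta$. Indeed, there are at most $2^{SH^3}$ taggings, and $\xi_t$ has at most $S^2AH^2$ values. For a fixed tagging and a fixed set of values, the empirical probability is an average of $N$ independent variables in $[0,1]$ whose mean is the expert probability. Hoeffding's inequality and a union bound give the estimate.

Second, for every cumulative rule and every $\eta\ge0$,
$$\mathbb E[r-\eta]_+\le\mathbb E^{\pi^{\rm E}}[r-\eta]_++5H\zeta.\tag{12}$$
It suffices to consider $\eta\le H$. Rounding each $c_t(s)$ to a multiple of $\zeta$, and $\eta$ to a multiple of $H\zeta$, changes $[r-\eta]_+$ by at most $2H\zeta$. There are at most $(1+1/\zeta)^{SH+1}$ rounded functions. Hoeffding's inequality and a union bound show that all their deviations are at most $H\zeta$.

Now couple the clone with $\hat\pi$ running in the true MDP, until the first time their states differ. They use the same rules for tags and actions. Their initial states differ with probability at most $\zeta$. Under the expert, the law of $s_{t+1}$ given $(\sigma_t,s_t,a_t)$ is $P_t(\cdot\mid s_t,a_t)$. The first estimate and the triangle inequality therefore give
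$$\mathbb E\,\big\|\mathbb P(s_{t+1}\in\cdot\mid\sigma_t,s_t,a_t)-P_t(\cdot\mid s_t,a_t)\big\|_{\rm TV}\le2\zeta.$$
By Lemma 1, the same bound holds under $\hat{\mathbb E}$. The coupling thus fails with probability at most $(2H+1)\zeta$.

Choose $p=\lceil\log_2(4H/\varepsilon)\rceil$ and $\kappa=4p\Gamma$. Combining the coupling with (10) and (12) yields
$$\mathbb E^{\hat\pi}[r-\kappa\eta]_+-\mathbb E^{\pi^{\rm E}}[r-\eta]_+\le H(2H+1)\zeta+\frac\varepsilon2+5H\zeta\le\varepsilon.$$
Each of $p$, $h$, $\ln N$, and $\ln|\mathcal Z|$ is $O(\ln n)$, so $\kappa=O(\ln^8n)$.

Finally, there are at most $H^3$ nodes. The quantities needed at a node are obtained by multiplying transition matrices with at most $SH^2$ rows and by operations on matrices of order $|\mathcal Z|$. Stopping each call to Separate after $\lceil K\ln(3H^3/\delta)\rceil$ trials adds at most $\delta/3$ to the failure probability.

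Polynomial numerical precision suffices. The conditional probabilities are rationals of polynomial length, and the eigenvalues of $W$ lie in $[e^{-1/4},|\mathcal Z|]$. Constant-factor errors in the distances used by Separate only change the constant in $K$. ∎

## V. Lower Bounds

### A. Markov Behavior Cloning

Without tags, Definition 5 becomes Markov behavior cloning. Its loss can be polynomial even with unlimited data.

**Proposition 2.** For every $H\ge25$, there are an MDP with $H$ states, an expert, and a cumulative rule such that $r=1$ almost surely under the expert, whereas the exact Markov clone has $\mathrm{CVaR}_\beta(r)=\sqrt H/5$ for $\beta=5/\sqrt H$.

*Proof.* The states form a cycle of length $H$, the initial state is uniform, and the two actions move one step in either direction. The expert chooses a uniform direction and keeps it. Let $r$ count the visits to state $0$ at times $1,\dots,H$. Then $r=1$ under the expert.

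The Markov clone is a simple random walk, under which $r$ has mean $1$. By Doob's $L^2$ inequality, it visits at most $1+4\sqrt H\le5\sqrt H$ distinct states in expectation. By symmetry, $r>0$ with probability at most $\beta$. The minimum in (1) is therefore attained at $\eta=0$ and equals $1/\beta$. ∎

### B. Arbitrary Polynomial-Time Learners

We now show that a polylogarithmic loss is necessary under the following assumption, even for policies that store the whole history.

**Assumption 2.** There are $\alpha\in(0,1]$ and a polynomial-time signature scheme for $\lambda$-bit messages with the following property. Every probabilistic adversary that runs in time $2^{\lambda^\alpha}$, given the verification key and a signing oracle, signs a new message with probability less than $1/4$ for all large $\lambda$.

Combining signatures with probabilistically checkable proofs is an idea of Ullman and Vadhan [18]. The nesting used below follows the branching-process examples and hardness constructions for shortest paths with vector costs [12], [19].

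We use the assignment tester theorem [20], [21] in the following form. There are a constant $c_0>0$ and a polynomial-time map from circuits to 3-CNF formulas over the circuit inputs and auxiliary variables. Every accepted input extends in polynomial time to a satisfying assignment. An assignment whose input part has relative Hamming distance $\theta$ from the accepted inputs violates at least a fraction $c_0\theta$ of the clauses.

**Lemma 8.** There is a constant $\theta_0\in(0,1)$ such that a verification key can be converted in polynomial time into a 3-CNF formula with the following properties. The formula contains $\lambda$ designated message variables. Every validly signed message extends in polynomial time to a satisfying assignment. From any assignment violating less than a fraction $3\theta_0$ of the clauses, one can compute in polynomial time a validly signed message within distance $\lambda/4$ of the values of the message variables.

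*Proof.* Take a binary code that is encodable, and decodable from a constant fraction $\theta_1\le1/4$ of errors, in polynomial time [22]. Consider the circuit that accepts a message followed by the encoding of that message and a valid signature, with both parts repeated to equal length. Apply the assignment tester theorem and identify the repeated variables.

Choose $3\theta_0\le c_0\theta_1/2$. An assignment violating less than this fraction of clauses has both parts within relative distance $\theta_1$ of those of an accepted input. Decoding the second part gives the required signed message. Every message variable occurs in the formula, because flipping it in an accepted input gives a rejected one. ∎

**Theorem 3.** Under Assumption 2, there is $c>0$ such that no learner that runs in time polynomial in $n$, and returns a polynomial-time policy, solves Problem 1 with $\kappa\le c(\ln n/\ln\ln n)^2$ for all large $n$. This holds even if the transition kernels are given to the learner.

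*Proof.* **Runs.** Let the formula of Lemma 8 have $B$ occurrences of literals, so that $\lambda\le B\le\lambda^{O(1)}$. Each occurrence defines a *pair* of slots, one belonging to its variable and one to its clause. Order the $2B$ slots so that those of each variable or clause are consecutive, with the message variables first.

A *run* labels each variable with a truth value, and each clause with one of the seven ways to make at least one of its literals true. The bit of a variable slot is the value of its literal. The bit of a clause slot is the negation of the value claimed by the clause label. A pair is *balanced* if its two bits differ. A run is *bad* if at least $\theta_0B$ pairs are unbalanced. Every violated clause contains an unbalanced pair. Hence a run that is not bad yields a signed message by Lemma 8.

**The MDP.** Put $L=\lfloor\lambda^{\alpha/2}\rfloor$ and $H=(2B)^L$. Identify the times $1,\dots,H$ with the words of length $L$ over the slots, in lexicographic order. Every word of length less than $L$ carries its own run. The state at word $l_1\cdots l_L$ records, for each $j$, the label of the owner of slot $l_j$ in the run at $l_1\cdots l_{j-1}$.

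A label is selected when the first slot of its owner is entered. It is uniformly random for a message variable and is chosen by the action otherwise. Each run starts with a message variable, so the action chooses at most one label per step. Thus $S\le7^L$ and $A=7$.

The expert holds the signing key. In each run, it signs the message and follows a satisfying assignment, so all pairs are balanced.

**A random rule.** Choose independent uniform pairs $Q_1,\dots,Q_L$, and an independent uniform bit $\chi(v)$ for each word $v$ of length less than $L$. Call the empty word *active*. A word $vl$ of length $j$ is active if $v$ is active, $l\in Q_j$, and the bit of slot $l$ in the run at $v$ equals $\chi(v)$. Let $r$ count the active words of length $L$. This is a cumulative rule, since the state determines all the bits needed at each time.

An active word of length $j-1$ has exactly one active child if $Q_j$ is balanced in its run. Otherwise it has zero or two, with equal probabilities and independently of the other words. In particular, $r=1$ under the expert for every choice of the rule.

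Fix a trajectory on which all runs are bad, and suppose there are $m\ge1$ active words of length $j-1$. Some pair is unbalanced in $m'\ge\theta_0m$ of their runs, and $Q_j$ is that pair with probability $1/B$. By the Paley–Zygmund inequality and symmetry, a sum of $m'$ independent uniform signs is at least $\sqrt{m'/2}$ with probability at least $1/24$. Thus, with probability at least $1/(24B)$, the number of active words of length $j$ is at least
$$m+\sqrt{\theta_0m/2}\ge\big(\sqrt m+\sqrt{\theta_0}/4\big)^2.$$
For large $\lambda$, it follows that $r\ge\theta_0L^2/16$ with probability at least $(24B)^{-L}\ge H^{-2}$ over the rule.

Set $\varepsilon=H^{-3}$ and $\delta=1/4$, and suppose that $\kappa\le\theta_0L^2/16-1$. Consider a policy under which all runs are bad with probability at least $1/2$. By averaging, some fixed rule gives $[r-\kappa]_+$ a mean of at least $H^{-2}/2>\varepsilon$ under this policy. This violates (2) at $\eta=1$. Hence every policy satisfying (2) produces a run that is not bad with probability at least $1/2$.

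**The forgery.** Given a learner achieving this $\kappa$, an adversary generates demonstrations with its signing oracle, runs the learner, and simulates the returned policy once. With probability at least $3/8$, it obtains a signed message within distance $\lambda/4$ of the random message of some run in that simulation.

There are $H^{O(1)}$ previously signed messages and at most $H$ new random messages. The probability that a new one is within distance $\lambda/4$ of an old one is at most $H^{O(1)}e^{-\lambda/8}=o(1)$. The adversary therefore forges with probability at least $3/8-o(1)$. Its running time is $H^{O(1)}=2^{O(\lambda^{\alpha/2}\ln\lambda)}$, contradicting Assumption 2.

Finally, $\ln n=\Theta(L\ln\lambda)$ and $\ln\ln n=\Theta(\ln\lambda)$, so $L=\Theta(\ln n/\ln\ln n)$. ∎

## VI. Conclusions and Future Work

In a finite MDP, a policy that approximately complies with the expert's rulebook can be learned in polynomial time without identifying that rulebook, provided the rules are cumulative and the risk measures have finite tail weight. One policy with logarithmic memory serves all such rulebooks, with a polylogarithmic factor and an additive error $\Lambda_i\varepsilon$ on each rule. Under Assumption 2, the best factor attainable in polynomial time lies between $\log^{2-o(1)}n$ and $O(\log^8n)$.

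Three questions remain. First, the exact exponent is unknown, and our constants and sample bound are too large to certify a practical controller. Second, rules that take a maximum over time are covered only under the additional hypothesis of Remark 1. Third, Theorem 2 estimates one action distribution per time, context, and state. Continuous systems such as the highway model of [1] would require a version with function approximation.
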